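# A Short Proof of Adaptivity for Causal Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal bandit algorithms share information between actions through a variable $Z$ observed after each action. They can incur linear regret when $Z$ does not separate the action from the reward. Bilodeau, Wang, and Roy showed that their algorithm HAC-UCB has regret $\tilde O(\sqrt{|\mathcal Z|T})$ when separation holds and $\tilde O(T^{3/4})$ always. We prove this theorem for the same algorithm, with smaller constants, using only Hoeffding's inequality. The key observation is that HAC-UCB maximizes an index lying in a band around the UCB index, both before and after its hypothesis test fails. Enforcing a band by clipping removes the test and the exploration phase as well, and reaches the Pareto frontier of adaptive rates in a few more lines.

## 1 Motivation

A structural assumption can save many experiments, but a method that trusts it may fail badly when it is false. With actions $\mathcal A$ and no assumptions, UCB [3] has regret $\tilde O(\sqrt{|\mathcal A|T})$. Suppose that the reward depends on the action only through an observed context in $\mathcal Z$, whose distribution under each action is known. Then C-UCB [4] has regret $\tilde O(\sqrt{|\mathcal Z|T})$. When the supposition fails, its regret can be linear.

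The main theorem of Bilodeau, Wang, and Roy [1, 2] says that a single algorithm, HAC-UCB, keeps the improved rate and has sublinear regret in every environment. Their proof treats the rounds before and after a random switch separately, and controls the earlier rounds with a martingale argument. Liu, Attias, and Roy [5] later found the optimal trade-off between the two rates. They combine a general model selection theorem with anytime, high-probability regret bounds for UCB and C-UCB. *How much of this machinery does adaptivity need?*

**Contributions.** We give a proof with no switching time, no martingale inequality, no regret theorem for a base algorithm, and no model selection theorem.

- The complete proof for HAC-UCB, as stated in [1], is in Section 4.
- The same argument shows that a one-line index policy attains the optimal trade-off (Section 5).
- It also covers the version of HAC-UCB in [2], which accepts inexact marginals (Section 6).

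## 2 Preliminaries

### 2.1 Bandits with Post-Action Contexts

Fix disjoint finite sets $\mathcal A$ and $\mathcal Z$ and a horizon $T$. Write
$$K=|\mathcal A|,\qquad M=|\mathcal Z|,\qquad L=\log T.$$
An *environment* $\nu$ assigns to each action $a$ a distribution $\nu_a$ on $\mathcal Z\times[0,1]$, with context marginal $p_a$ and mean reward $\mu(a)$. On round $t$, a policy $\pi$ chooses $A_t$ from the history and observes a fresh draw $(Z_t,Y_t)\sim\nu_{A_t}$. With $a^*$ an optimal action, the *regret* is
$$R_{\nu,\pi}(T)=\mathbb E\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\mu(a^*)-\mu(A_t)\in[0,1].$$

The environment is *conditionally benign* if there are distributions $(P_z)_{z\in\mathcal Z}$ on $[0,1]$ such that, under every $\nu_a$, the law of $Y$ given $Z=z$ is $P_z$ whenever $p_a(z)>0$. In that case $\mu(z)$ denotes the mean of $P_z$, so that $\mu(a)=\sum_z p_a(z)\mu(z)$.

As in [1], the policy knows the marginals $p_a$. We drop this assumption in Section 6.

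### 2.2 UCB, C-UCB, and HAC-UCB

Let $x$ be an action or a context. Let $N_t(x)$ count the rounds before $t$ on which $x$ occurred, and let $\hat\mu_t(x)$ be the average reward on those rounds, or $0$ if there are none. Set
$$b_t(x)=\sqrt{\frac{L}{\max\{1,N_t(x)\}}},\qquad U_t(x)=\hat\mu_t(x)+b_t(x).$$
A tilde denotes an average over contexts:
$$\tilde b_t(a)=\sum_z p_a(z)\,b_t(z),\qquad \tilde U_t(a)=\sum_z p_a(z)\,U_t(z).$$
UCB plays an action maximizing $U_t$, and C-UCB plays one maximizing $\tilde U_t$. Ties are broken in a fixed order. Inequalities between functions are pointwise, and are on $\mathcal A$ unless stated otherwise.

**HAC-UCB** proceeds as follows.

1. Play each action $m=\lceil\sqrt T/K\rceil$ times, stopping if the horizon is reached.
2. On each later round, test whether
$$U_t-2b_t\;\le\;\tilde U_t\;\le\;U_t+2\tilde b_t.\tag{1}$$
As long as every test has passed, maximize $\tilde U_t$.
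3. From the first failure on, maximize $U_t$.

The slides [1] give the confidence radii schematically and leave $\delta$ unspecified. We use the precise normalization of [2, Section 2.2], with $\delta=2/T^2$.

## 3 Upper Bounds for HAC-UCB

The theorem of [1] states that HAC-UCB has regret $\tilde O(T^{3/4})$ in every environment, and regret at most
$$2(K+M)+6\sqrt{MTL}+2L\sqrt T\tag{2}$$
in every conditionally benign one. Since $\sqrt T\le M+2L\sqrt T$ for all $T\ge1$, the following statement implies it.

**Theorem 3.1 (Main Result).** *For all $\mathcal A$, $\mathcal Z$, $T$, and $\nu$,*
$$R_{\nu,\mathrm{HAC}}(T)\le 2K+\sqrt T+4\sqrt{MTL}+4T^{3/4}\sqrt{KL}.$$
*If $\nu$ is conditionally benign, then*
$$R_{\nu,\mathrm{HAC}}(T)\le 2K+M+\sqrt T+4\sqrt{MTL}.$$

## 4 Why Do the Bounds Hold?

The bounds in all our theorems are at least $K$. Regret is at most $T$, and it vanishes when $K=1$. We may therefore assume throughout that $T\ge3$, so $L\ge1$.

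We use one outside result, Hoeffding's inequality [10]. It says that the average of $j$ i.i.d. variables in $[0,1]$ exceeds its mean by more than $u>0$ with probability at most $e^{-2ju^2}$, and likewise for falling below its mean.

### 4.1 Facts That Hold for Every Policy

Call round $t$ *$\mathcal A$-good* if
$$\mu\le U_s\le\mu+2b_s\qquad\text{for all }s\le t\tag{3}$$
holds on $\mathcal A$. In a conditionally benign environment, call it *$\mathcal Z$-good* if (3) holds on $\mathcal Z$.

**Lemma 4.1.** *In expectation, at most $K$ rounds fail to be $\mathcal A$-good. If $\nu$ is conditionally benign, then in expectation at most $M$ rounds fail to be $\mathcal Z$-good.*

*Proof.* For the first claim, draw an i.i.d. list from each $\nu_a$ in advance, and reveal its next entry whenever $a$ is played. For the second, instead draw an i.i.d. list from each $P_z$, sample $Z_t\sim p_{A_t}$ on each round, and take $Y_t$ to be the next entry in the list of $Z_t$. Each construction gives the history its correct law.

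In either one, if $N_s(x)=j\ge1$, then $\hat\mu_s(x)$ is the average of the first $j$ rewards in the list of $x$. That average differs from $\mu(x)$ by more than $\sqrt{L/j}$ with probability at most $2/T^2$. If $N_s(x)=0$, the inequalities in (3) hold at $x$ because $L\ge1$. A union bound over $j<t$ shows that (3) fails at $x$ with probability at most $2(t-1)/T^2$. These numbers sum over $t\le T$ to less than $1$. ∎

**Lemma 4.2.** *The sum of $b_t(x)$ over the first $k$ rounds on which $x$ occurs is at most $2\sqrt{kL}$. Consequently, in every environment,*
$$\sum_{t=1}^T b_t(A_t)\le2\sqrt{KTL},\qquad \mathbb E\sum_{t=1}^T\tilde b_t(A_t)=\mathbb E\sum_{t=1}^T b_t(Z_t)\le2\sqrt{MTL}.$$

*Proof.* For $k\ge1$ we have $1+\sum_{j=1}^{k-1}j^{-1/2}\le2\sqrt k$, which is the first claim. Both displayed inequalities follow by summing over $x$ and applying Cauchy–Schwarz. The equality holds because $\tilde b_t(A_t)$ is the conditional expectation of $b_t(Z_t)$ given $A_t$ and the earlier rounds. ∎

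Finally, suppose that $A_t$ maximizes an index $I$. For any functions $\alpha,\beta$ on $\mathcal A$,
$$\mu-\alpha\le I\le\mu+\beta\quad\Longrightarrow\quad\Delta_t\le\alpha(a^*)+\beta(A_t),\tag{4}$$
because $\mu(a^*)-\alpha(a^*)\le I(a^*)\le I(A_t)\le\mu(A_t)+\beta(A_t)$.

### 4.2 Proof of Theorem 3.1

Fix a round $t$ after exploration, and let $I_t\in\{\tilde U_t,U_t\}$ be the index that HAC-UCB maximizes.

**Arbitrary environments.** Whichever index is in use, it lies in the band
$$U_t-2b_t\le I_t\le U_t+2\tilde b_t.\tag{5}$$
Indeed, $\tilde U_t$ is used only when it satisfies (5), and $U_t$ satisfies (5) trivially. If the round is $\mathcal A$-good, it follows that $\mu-2b_t\le I_t\le\mu+2b_t+2\tilde b_t$. Exploration ensures that $b_t\le\sqrt{L/m}$ on $\mathcal A$, so (4) gives
$$\Delta_t\le2\tilde b_t(A_t)+4\sqrt{L/m}.\tag{6}$$

**Conditionally benign environments.** Suppose the round is good in both senses. Averaging (3) over contexts gives $\mu\le\tilde U_s\le\mu+2\tilde b_s$. Together with (3) on $\mathcal A$, this yields
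$$U_s-2b_s\le\mu\le\tilde U_s\le\mu+2\tilde b_s\le U_s+2\tilde b_s\qquad\text{for all }s\le t.\tag{7}$$
Thus every test has passed and $I_t=\tilde U_t$. By (4) and the middle of (7),
$$\Delta_t\le2\tilde b_t(A_t).\tag{8}$$

**Summation.** Exploration costs at most $Km\le K+\sqrt T$. By Lemma 4.1, the rounds that are not good cost at most $K$ in expectation in the first case, and at most $K+M$ in the second. The right sides of (6) and (8) are nonnegative, so we may sum them over all rounds before taking expectations. By Lemma 4.2, the terms $2\tilde b_t(A_t)$ contribute at most $4\sqrt{MTL}$. The remaining term in (6) contributes $4T\sqrt{L/m}\le4T^{3/4}\sqrt{KL}$. ∎

## 5 Reaching the Pareto Frontier

The worst-case argument used the test only to keep the index in a band. It used exploration only to make $b_t$ small, so that the band does not reach far below $U_t$. Both effects can be imposed directly. For $\gamma>0$, let $\mathrm{Clip}(\gamma)$ be the policy that, from the first round, maximizes the C-UCB index clipped to $[U_t-\gamma,U_t]$:
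$$I_t=\max\big\{U_t-\gamma,\ \min\{\tilde U_t,U_t\}\big\}.$$

**Theorem 5.1.** *For all $\mathcal A$, $\mathcal Z$, $T$, $\nu$, and $\gamma>0$,*
$$R_{\nu,\mathrm{Clip}(\gamma)}(T)\le K+4\sqrt{KTL}+\gamma T.$$
*If $\nu$ is conditionally benign, then*
$$R_{\nu,\mathrm{Clip}(\gamma)}(T)\le K+M+4\sqrt{MTL}+4KL/\gamma.$$

*Proof.* On an $\mathcal A$-good round, $\mu-\gamma\le I_t\le\mu+2b_t$, so $\Delta_t\le\gamma+2b_t(A_t)$ by (4). Lemmas 4.1 and 4.2 give the first bound.

For the second, note that $\min\{\tilde U_t,U_t\}\le I_t\le\max\{\tilde U_t,U_t-\gamma\}$. On a round that is good in both senses, (7) then gives $\mu\le I_t\le\mu+2\tilde b_t+(2b_t-\gamma)_+$. Hence
$$\Delta_t\le2\tilde b_t(A_t)+(2b_t(A_t)-\gamma)_+.$$
For each action, the last term is positive exactly on its first $k$ plays, for some $k\ge0$. By Lemma 4.2, its sum over those plays is at most $4\sqrt{kL}-\gamma k\le4L/\gamma$. Sum over actions and apply Lemmas 4.1 and 4.2 to the rest. ∎

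With $\gamma=2K/\sqrt T$, the conditionally benign bound is below (2), and the worst-case bound is $K+4\sqrt{KTL}+2K\sqrt T$. So clipping keeps the benign guarantee of HAC-UCB and replaces $T^{3/4}$ by $\sqrt T$.

Other choices of $\gamma$ give the whole frontier.

**Corollary 5.2.** *Let $T\ge3$, $\sqrt{MT}\le R_1\le T$, $\sqrt{KT}\le R_2\le T$, and $R_1R_2\ge KT$. With $\gamma=R_2\sqrt L/T$, the regret of $\mathrm{Clip}(\gamma)$ is at most $10R_1\sqrt L$ in conditionally benign environments, and at most $6R_2\sqrt L$ in all environments.*

*Proof.* The hypotheses give $K\le\min\{R_1,R_2\}$, $M\le R_1$, and $KL/\gamma\le R_1\sqrt L$. Substitute these into Theorem 5.1. ∎

Liu, Attias, and Roy [5, Section 3] obtain these pairs with a factor $\log T$ in place of $\sqrt{\log T}$. They also show that the condition $R_1R_2\ge KT$ is necessary up to a constant, unless $R_2$ is of order $T$.

## 6 What If the Marginals Are Inexact?

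In [2], the policy receives arbitrary distributions $q_a$ and uses them in place of $p_a$ to compute $\tilde U_t$ and $\tilde b_t$. Put
$$\varepsilon=\max_a\|q_a-p_a\|_1,\qquad \eta=T^{-1/4}\sqrt{KML},\qquad n=\lceil4\sqrt T/K\rceil.$$
Algorithm 1 of [2], which we denote by $\mathrm{HAC}'$, first plays each action $n$ times and records the empirical marginals $\hat p_a$. It replaces $q$ by $\hat p$ if $\max_a\|q_a-\hat p_a\|_1>2\eta$. It then follows the three steps of Section 2.2, keeping all data, with both sides of (1) relaxed by $\eta$.

The analysis in [2] assumes $T\ge25K^2$. We do not need this condition.

**Theorem 6.1.** *For all $\mathcal A$, $\mathcal Z$, $T$, $\nu$, and $q$,*
$$R_{\nu,\mathrm{HAC}'}(T)\le3K+5\sqrt T+7L\,T^{3/4}\sqrt{KM}.$$
*If $\nu$ is conditionally benign and $\varepsilon\le\eta$, then*
$$R_{\nu,\mathrm{HAC}'}(T)\le4K+M+5\sqrt T+4\sqrt{MTL}+\varepsilon(1+\sqrt L)T.$$
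*Theorem 5.1 also holds for every $q$, with $\varepsilon(1+\sqrt L)T$ added to its second bound only.*

*Proof.* Exploration now costs at most $2K+5\sqrt T$, and the choice of $n$ gives $\sqrt{ML/n}\le\eta/2$. For distributions $r,r'$ on $\mathcal Z$ and $f:\mathcal Z\to[0,c]$, subtracting $c/2$ from $f$ shows that
$$\Big|\sum_z\big(r(z)-r'(z)\big)f(z)\Big|\le\frac c2\,\|r-r'\|_1.\tag{9}$$

*Arbitrary environments.* After exploration, the marginals in use are within $2\eta$ of $\hat p$, whether or not they were replaced. Also $N_t(z)\ge n\hat p_a(z)$ for all $a$ and $z$. By (9) and Cauchy–Schwarz,
$$\tilde b_t(a)\le\eta\sqrt L+\sum_z\sqrt{L\hat p_a(z)/n}\le\eta\sqrt L+\eta/2.$$
The band (5) is wider by $\eta$ on each side, and $b_t\le\sqrt{L/n}\le\eta/2$ on $\mathcal A$. On $\mathcal A$-good rounds, (6) therefore becomes
$$\Delta_t\le2\tilde b_t(A_t)+4\eta\le7\eta\sqrt L.$$
Summing and applying Lemma 4.1 gives the first bound.

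*Conditionally benign environments.* Since $\varepsilon\le\eta$, a replacement requires $\|\hat p_a-p_a\|_1>\eta$ for some $a$. Equivalently, $\hat p_a(S)-p_a(S)>\eta/2$ for some $a$ and some $S\subseteq\mathcal Z$. By Hoeffding's inequality, this has probability at most
$$K2^Me^{-n\eta^2/2}\le K(2/T^2)^M\le K/T,$$
so it contributes at most $K$ to the regret.

From here on, let tildes refer to the original $q$. Apply (9) with $f=\mu$ and with $f=b_t$. Under any policy, the middle of (7) and the last bound of Lemma 4.2 become
$$\mu-\frac\varepsilon2\le\tilde U_s\le\mu+2\tilde b_s+\frac\varepsilon2,\qquad \mathbb E\sum_{t=1}^T\tilde b_t(A_t)\le2\sqrt{MTL}+\frac\varepsilon2\,T\sqrt L.\tag{10}$$
Suppose there is no replacement, and that round $t$ comes after exploration and is good in both senses. Then (3) and (10) show that every relaxed test so far has passed, and (4) gives $\Delta_t\le2\tilde b_t(A_t)+\varepsilon$. Summing as in Section 4.2 gives the second bound.

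*Clipping.* The proof of the first bound in Theorem 5.1 never uses the marginals. In the proof of the second, (10) adds $\varepsilon$ to the bound on each $\Delta_t$, and adds $\varepsilon T\sqrt L$ to the bound on $\mathbb E\sum_t2\tilde b_t(A_t)$. ∎

## 7 Related Work

**HAC-UCB.** The problem, the algorithm, and the rates in Theorems 3.1 and 6.1 are due to Bilodeau, Wang, and Roy [1, 2]. We keep two of their ideas: valid confidence intervals make the test pass, and exploration limits how far a passing index can undervalue $a^*$. The simplifications are elsewhere. The band (5) treats both sides of the switch at once, so the switching time and the regret analysis of UCB never appear. The equality in Lemma 4.2 replaces the martingale argument. Their lower bounds, separating example, and graphical characterizations are distinct results that we do not revisit.

**Model selection.** The frontier in Corollary 5.2 is due to Liu, Attias, and Roy [5], who reach it by dynamic balancing [6]. The closest precursor of our clipped policy is the combiner of Cutkosky, Das, and Purohit [7], which gives the analogous frontier for misspecified linear bandits. Lowering a confidence bound by a constant goes back to Lattimore [8], and the maximization of $c\sqrt k-\gamma k$ appears in [7]. The methods of [5–7] track whole base algorithms. They need anytime regret bounds for those algorithms and a test for violations of the bounds. Clipping each action's index, computed from shared data, needs neither.

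**Other ingredients.** Zhang and Bareinboim [11] truncate UCB indices at causal bounds, and Cheung and Lyu [12] take the minimum of two upper confidence bounds. In both works the auxiliary bound is assumed valid, whereas here $\tilde U_t$ may be arbitrarily wrong. The techniques of Section 4.1 are standard [9], as is the union bound over subsets in Section 6.

## 8 Conclusions

- Both guarantees for HAC-UCB follow from two chains of inequalities, (5) and (7), and the usual sum of confidence widths.
- Robustness comes from keeping the index near the UCB index. The algorithm need not detect that the assumption has failed.
- When the band is imposed by clipping, its width $\gamma$ costs $\gamma T$ in the worst case and $4KL/\gamma$ in the benign case. These two terms trace out the Pareto frontier.
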